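# On stochastic approximation of a moving root in continuous time: exact exponential rates for relay-type responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The root of an unknown function $f(t,\cdot)$ on $R^N$ moves along a known flow from an unknown starting point, and $f$ is observed in closed loop through white noise of intensity at most $\sigma$. The radial component of $f$ is assumed to be non-negative, and to be at least a known $b>0$ outside the ball of radius $e^{-t^2}$ about the root. No growth condition is imposed on $f$.

For a vector field with bounded first and second derivatives we construct one procedure which, with probability one, approaches every Lyapunov regular orbit satisfying $\sum\lambda_i^+<b^2/2\sigma^2$ at the exponential rate $c^*$ given by $\sum(\lambda_i+c^*)^+=b^2/2\sigma^2$. For a saturating relay in standard noise, no procedure is faster on a set of regular orbits of positive Lebesgue measure. For a $C^\infty$ flow on a compact forward invariant set, all orbits, regular or not, can be approached at a common exponential rate if and only if the topological entropy is less than $b^2/2\sigma^2$.

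**Key words:** Stochastic approximation, state estimation, Itô integrals, Lyapunov exponents, topological entropy.

## 1. Introduction

Sen and Athreya [20] gave a closed loop Itô version of the Robbins–Monro scheme [19]. Their function satisfies a one-sided condition about a fixed root, and its Lipschitz constant may grow arbitrarily with time. The application they name is asymptotic state estimation. If the root is the state of a dynamical system whose orbits separate, the loop must acquire information as fast as the motion destroys it. We ask when a loop can do this, and how fast its error can then decay.

We answer these questions for responses of relay type, whose radial component is at least $b$ until very near the root. The governing number is $C=b^2/2\sigma^2$, the capacity of the white noise channel with signal power $b^2$. Theorems 2 and 3 give the exact best exponent for almost every Lyapunov regular orbit. Theorem 4 gives the exact condition for following all the orbits of a $C^\infty$ flow on a compact set at a common exponential rate.

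Moving roots with mild trends go back to Dupač [5]. For a fixed root on the line with a jump, exponential convergence is obtained by probabilistic bisection and its relatives (Horstein [9], Burnashev and Zigangirov [4]; see also [26]). The closest results on state estimation concern communication channels. Over a noisy memoryless channel, capacity above the entropy suffices for linear systems (Matveev and Savkin [16]) and for continuous maps (Kawan and Yüksel [12]). Exponential estimation over noiseless channels was studied by Liberzon and Mitra [14] and Kawan [11], and the sum $\sum(\lambda_i+c)^+$ is due to Thieullen [21]. These estimation theorems use an encoder which sees the state and is designed for the purpose. Li et al. [13] treat linear systems with a fixed observation law, with sufficiency under a log-concavity hypothesis. In our problem there is no encoder and the response is unknown, yet the limit for the best encoder is attained.

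Two difficulties are peculiar to this setting. First, the non-radial part of $f$ is arbitrarily large, so a very good approximation to the root need not satisfy the one-sided condition. We give every candidate orbit a small stochastic approximation loop of its own. Secondly, the input cannot ask about one coordinate of the root at a time, so effort may be spent on directions that later contract. For irregular orbits we bound this waste by showing that it lowers an integer dimension, which can happen only $N$ times.

The weighting of candidates draws on defensive forecasting [22], weighted median search [6] and the tracking of experts [8]. The geometric tools are Yomdin's parametrizations [7, 24] and Milnor's bound [17].

## 2. The problem and results

Let $V:R^N\to R^N$ be a known $C^2$ vector field with bounded first and second derivatives. Let $\Phi_t$ be its flow, and let $\Lambda\ge1$ bound $\|DV\|$. Matrix norms are operator norms. The root is

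$$\alpha(t)=\Phi_t(\alpha_0),\tag{1}$$

where $\alpha_0$ is unknown. The unknown function $f:[0,\infty)\times R^N\to R^N$ is Borel, is bounded on bounded sets, and satisfies

$$(x-\alpha(t))\cdot f(t,x)\ \ge\ \begin{cases}b\,\|x-\alpha(t)\|&\text{if }\|x-\alpha(t)\|\ge e^{-t^2},\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

An input $X$ produces the output

$$dY(t)=f(t,X(t))\,dt+G(t)\,dB(t),\qquad Y(0)=0,\tag{3}$$

where $B$ is a Wiener process and $G$ is a progressively measurable matrix process with $\|G\|\le\sigma$. The positive numbers $b$ and $\sigma$ are known. We put

$$C=b^2/2\sigma^2,\qquad R(t)=\|X(t)-\alpha(t)\|.$$

The *standard relay* is the system

$$f(t,x)=\frac{b\,(x-\alpha(t))}{\max(\|x-\alpha(t)\|,\,e^{-t^2})},\qquad G=\sigma I.\tag{4}$$

As in [20], this $f$ is Lipschitz in $x$ uniformly on bounded time intervals.

A *procedure* is a non-anticipating Borel map from output paths to input paths, bounded by a constant on each bounded time interval. The input may jump. When $G=\sigma I$, Girsanov's theorem shows that every procedure closes the loop (3) uniquely in law.

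**Theorem 1:** If $f$ is Lipschitz in $x$ uniformly on bounded time intervals, then for each procedure constructed below and every $G$ as above, the closed loop has a unique solution on the given probability space. Its input is adapted to its output.

Our convergence statements hold for any solution of the closed loop, whether or not $f$ is Lipschitz.

Call $\alpha_0$ *regular*, with exponents $\lambda_1,\dots,\lambda_N$, if

$$D\Phi_t(\alpha_0)=Q(t)\,e^{t\Gamma}Q(0)^{-1},\qquad \Gamma=\operatorname{diag}(\lambda_i),\qquad \|Q(t)^{\pm1}\|\le e^{o(t)}.\tag{5}$$

This is forward regularity in the sense of Lyapunov [1]. It holds everywhere if $V$ is linear, the $\lambda_i$ being the real parts of the eigenvalues. By Oseledets' theorem [18] it holds almost everywhere for every invariant probability measure. Define

$$H(c)=\sum_{i=1}^N(\lambda_i+c)^+.\tag{6}$$

If $H(0)<C$, let $c^*$ be the positive solution of $H(c^*)=C$. Otherwise let $c^*=0$.

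**Theorem 2:** There is a procedure, depending only on $V$, $b$ and $\sigma$, such that for every regular $\alpha_0$ with $H(0)<C$, and all $f$ and $G$ as in (2) and (3),

$$\limsup_{t\to\infty}t^{-1}\log R(t)\le-c^*\quad\text{with probability one.}$$

**Theorem 3:** Apply any procedure to the standard relay. For Lebesgue almost every regular $\alpha_0$,

$$\limsup_{t\to\infty}t^{-1}\log R(t)\ge-c^*\quad\text{with probability one.}$$

*Remark:* For a fixed root, $V=0$, the best exponent under (2) is therefore $b^2/(2N\sigma^2)$.

**Theorem 4:** Suppose in addition that $V$ is $C^\infty$. Let $K$ be compact with $\Phi_t(K)\subset K$ for $t\ge0$, and let $h$ be the topological entropy of $\Phi_1$ on $K$.

(i) If $h<C$, there are a procedure and a constant $c>0$ with the following property. For every $\alpha_0\in K$, and all $f$ and $G$ as in (2) and (3), with probability one $R(t)\le e^{-ct}$ for all large $t$.

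(ii) If $h\ge C$, no such procedure and constant exist, even for the standard relay. If $h>C$, then for every procedure applied to the standard relay there is an $\alpha_0\in K$ for which $P\{R(t)\to0\}=0$.

## 3. Proofs

Dividing $Y$ by $\sigma$, we take $\sigma=1$, so that $C=b^2/2$. The Lebesgue measure of a set of times is written $|\cdot|$.

### (a) The closed loop, and proof of Theorem 1

*Blocks.* Put $t_j=j^2$ and $\kappa=3\Lambda+1$. Block $j$ is $J_j=[t_j,t_{j+1})$, of length $2j+1\le3j$. Fix $j_0\ge3$ with $e^{j_0}\ge1+2\sqrt N$, and let $X=0$ before block $j_0$.

The radii *admissible* in block $j$ are $e^{-m}$, $m=0,1,\dots,j^3$. An admissible $r$ is *attained* in block $j$ if
$$|\{u\in J_j:R(u)\le r\}|\ge1.$$

*Records.* For $u\in J_j$ put $\hat X(u)=\Phi_{t_j-u}(X(u))$. For each admissible $r$, partition $R^N$ into half-open grid cubes of side $3e^{3\Lambda j}r$. Let $\mathcal L_j$ list the pairs $(z,r)$ such that $z$ is the centre of one of these cubes in which $\hat X$ spends time at least $2^{-N}$. The list has $O(j^4)$ entries.

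If $R(u)\le r$, then $\hat X(u)$ lies in the ball of radius $e^{3\Lambda j}r$ about $\alpha(t_j)$. This ball meets at most $2^N$ cubes. Hence

$$r\text{ attained in block }j\ \Longrightarrow\ \|z-\alpha(t_j)\|\le e^{\kappa j}r\ \text{ for some }(z,r)\in\mathcal L_j.\tag{7}$$

The *anchor* for block $j+1$ is the image under $\Phi_{2j+1}$ of the coordinatewise lower median of $\hat X$ over $J_j$. The first anchor is $0$.

*Forecasts.* A *forecast* for blocks $p\le j<q$ is a sequence of points $a_j$ and admissible radii $\rho_j$. After it expires it is continued by the default pair $(0,1)$. A pair is *accurate* in block $j$ if

$$\|a_j-\alpha(t_j)\|\le e^{-\kappa j}\rho_j.\tag{8}$$

A forecast is accurate if (8) holds for $p\le j<q$.

A *lottery* issued at block $p$ is a probability distribution on finitely many forecasts starting at $p$, determined by a finite-valued Borel function of the past input. We describe lotteries by successive uniform choices, but the procedure uses the whole distribution and is not randomized. If a choice is impossible or gives an inadmissible radius, the outcome is the default forecast.

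We allow at most $p^2$ lotteries at block $p$, each with at most $\exp(p^3)$ outcomes, and omit any that break these limits. For large $p$, none that is used in a proof will be omitted.

At every block $p$ we issue the *basic lottery*: choose $i<p$, an entry $(z,r)$ of $\mathcal L_i$ and an admissible $\rho$, and forecast $(\Phi_{t_p-t_i}(z),\rho)$ for the single block $p$. Further lotteries are specified in (b) and (d).

*The loop.* The procedure keeps a probability distribution on forecasts, called the pool, which initially consists of the default forecast. At the start of a block, the pool is replaced by half of itself plus half of the equal mixture of the new lotteries.

Fix block $j$. Let $w_l$, $l\ge1$, be the weights in the pool, and let $(a^l,\rho^l)$ be the corresponding pairs for this block. Let $a^0$ be the anchor; its radius $\rho^0$ is specified below. Write $\langle y\rangle=(1+\|y\|^2)^{1/2}$. Each $l\ge0$ has a state $(y_l,S_l)\in R^N\times R$, starting at zero, and we set

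$$x_l=\Phi_{u-t_j}(a^l)+2e^{-j}\rho^l\frac{y_l}{\langle y_l\rangle},\qquad d_l=\big(\|X-x_l\|^2+(\rho^l)^2\big)^{1/2},\qquad g_l=b\,\frac{X-x_l}{d_l},$$

$$dy_l=-\frac{\rho^l}{d_l}\,dY-\Lambda y_l\,du,\qquad dS_l=g_l\cdot dY-\tfrac12\|g_l\|^2du.\tag{9}$$

Put $Z=\sum_{l\ge1}w_le^{S_l}$ and $\bar w_l=w_le^{S_l}/Z$. The input $X$ is the solution of

$$2g_0+\sum_{l\ge1}\bar w_l\,g_l=0.\tag{10}$$

The radius $\rho^0$ climbs the ladder
$$\exp\big(-k\lfloor j^2/\log j\rfloor\big),\qquad k=\lfloor\log^2j\rfloor,\dots,1,0.$$
It starts on the lowest rung. Whenever $S_0$ reaches $-2j^{2/3}$, it moves up one rung and $(y_0,S_0)$ is reset to zero. If the ladder is exhausted, the term $2g_0$ is dropped from (10) for the rest of the block. At the end of the block the weights of the pool become the $\bar w_l$.

*Proof of Theorem 1.* Equation (10) says that $X$ minimizes $2d_0+\sum\bar w_ld_l$. With or without its first term, this function of $X$ is smooth and coercive and has positive definite Hessian. So $X$ is unique. It lies in the convex hull of the $x_l$, and it is a smooth function of the $\bar w_l$ and $x_l$, which range over a compact set. By induction on $j$, the input is bounded by a constant on each block, and the lists take finitely many values.

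Between changes of rung, (9) is therefore a finite system with Lipschitz coefficients driven by $Y$. Such a system is solved by one non-anticipating Borel functional, valid for every continuous semimartingale $Y$ [10]. This defines the procedure.

If $f$ is Lipschitz, substitution of (3) into (9) gives an Itô equation with progressively measurable Lipschitz coefficients, which has a unique strong solution. There are boundedly many changes of rung in each block, so these solutions can be joined together. ∎

### (b) Proof of Theorem 2

Say that block $j$ is *$c$-covered* if some radius $r$, attained in a block $i\le j-2$, satisfies

$$r\,e^{\Lambda(t_j-t_i)}\le e^{-ct_j}.\tag{11}$$

The following proposition contains all the probability needed for Theorems 2 and 4(i). It is proved in (e).

**Proposition 1:** With probability one the following hold.

(i) For all large $p$, simultaneously for every lottery issued at $p$, every $q>p$ and every sequence of radii $\rho_j$,

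$$C\sum_{j=p}^{q-1}|\{u\in J_j:R(u)\ge j\rho_j\}|\le\log\frac1\pi+\sum_{j=p}^{q-1}j^{3/4}.\tag{12}$$

Here $\pi$ is the probability that the lottery gives to the accurate forecasts for $p\le j<q$ having these radii.

(ii) If $0<c<c'$, then for all large $j$ such that block $j$ is $c'$-covered, $R(u)\le e^{-cu}$ throughout $J_j$.

We use (i) in the following form. Suppose $q=O(p)$, and that in each block $p\le j<q$ some admissible radius at least $j\rho_j$ is *not* attained. Each measure in (12) is then at least $2j$, so

$$C(t_q-t_p)\le\log(1/\pi)+o(t_p).\tag{13}$$

*The lotteries.* Enumerate the triples $(c,\gamma,m)$ in which $m$ is a positive integer and $c,\gamma$ are positive rationals with $6\gamma(2\Lambda+c)\le c$. For such a triple put
$$p^+=\lceil(1+\gamma)p\rceil,\qquad r_j=e^{-\lfloor ct_j\rfloor},\qquad \rho_j=e^{-j}r_j.$$
Let $\mathcal N(z,p)$ be a smallest set with this property: for each $x$ with $\|x-z\|\le\exp(-ct_p+p^{3/2})$, there is $y\in\mathcal N(z,p)$ such that

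$$\|\Phi_{t_j-t_p}(x)-\Phi_{t_j-t_p}(y)\|\le\exp(-ct_j-j^{3/2}),\qquad p\le j\le p^+.\tag{14}$$

A *step from $(z,p)$* chooses $y\in\mathcal N(z,p)$, forecasts $(\Phi_{t_j-t_p}(y),\rho_j)$ for $p\le j<p^+$, and ends at $(\Phi_{t_{p^+}-t_p}(y),p^+)$. At block $p$ we issue two lotteries for each of the first $p$ triples.

* *Acquisition.* Choose $z$ from a smallest $e^{-ct_p}$-net of the ball of radius $e^{2\Lambda t_p}$ about $0$, and take $m$ consecutive steps from $(z,p)$.
* *Continuation.* Choose $(z,r)\in\mathcal L_{p-1}$, and take one step from $(\Phi_{2p-1}(z),p)$.

For a fixed triple, each has $\exp O(p^2)$ outcomes.

*The cost of a step.* Let $\alpha_0$ be regular, and put $S=t_{p^+}-t_p$. For large $p$ we have $S\le3\gamma t_p$. We claim that, uniformly over $z$ with $\|z-\alpha(t_p)\|\le\exp(-ct_p+p^{3/2})$,

$$\log\#\mathcal N(z,p)\le H(c)S+o(t_p).\tag{15}$$

Gronwall's lemma gives $\|D^2\Phi_s\|=O(e^{2\Lambda s})$. So for $x,y$ in the ball to be covered and $0\le s\le S$,

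$$\Phi_s(x)-\Phi_s(y)=Q(t_p+s)\,e^{s\Gamma}Q(t_p)^{-1}(x-y)+O\big(e^{2\Lambda s-2ct_p+o(t_p)}\big).$$

By the restriction on $\gamma$, the remainder is at most $e^{-c(t_p+s)}e^{-ct_p/2+o(t_p)}$, which is negligible in (14).

In the coordinates $Q(t_p)^{-1}(x-\alpha(t_p))$, the ball lies in a cube of side $e^{-ct_p+o(t_p)}$. Divide this cube into boxes whose $i$-th side is
$$\exp\big(-ct_p-(\lambda_i+c)^+S-o(t_p)\big),$$
with the last term large enough to absorb $\|Q(t_p+s)\|$ and $j^{3/2}$. Since $\lambda_is-(\lambda_i+c)^+S\le-cs$, any two points of the ball in one box satisfy (14). Counting the boxes proves (15).

*Conclusion.* Fix $c<c^*$, so that $H(c)<C$, and fix $\gamma$. Take $m$ with
$$(C-H(c))\big((1+\gamma)^{2m}-1\big)>N(2\Lambda+c).$$
Call block $j$ *sharp* if $r_j$ is attained in it.

For large $p$ we have $\|\alpha(t_p)\|\le e^{2\Lambda t_p}$, and (14) with $x=\alpha(t_p)$ implies (8). Let $q$ be the block at which the acquisition lottery ends. By (15), this lottery has
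$$\log(1/\pi)\le N(2\Lambda+c)t_p+H(c)(t_q-t_p)+o(t_p).$$
This violates (13), so some block in $[p,q)$ is sharp.

If block $p-1$ is sharp, then by (7) and (15) the continuation lottery has $\log(1/\pi)\le H(c)S+o(t_p)$. For large $p$ this again violates (13), so some block in $[p,p^+)$ is sharp.

It follows that every large $j$ has a sharp block $i$ with $j/(1+2\gamma)\le i\le j-2$. Then $t_j-t_i\le4\gamma t_j$, and block $j$ is $(c-5\gamma(c+\Lambda))$-covered. Apply Proposition 1(ii), and let $\gamma\downarrow0$ and $c\uparrow c^*$. ∎

### (c) Proof of Theorem 3

Let $\alpha_0$ be drawn from a probability measure $\mu$ on $R^N$. For rationals $\varepsilon>0$, $c\ge0$ and an integer $i_0$, put

$$A_n=\{x:\|\Phi_i(x)-X(i)\|\le\varepsilon e^{-ci}\text{ for all integers }i_0\le i\le n\}.$$

We first show that with probability one, for all these parameters,

$$\alpha_0\in\bigcap_nA_n\ \Longrightarrow\ \mu(A_n)\ge e^{-Cn-o(n)}.\tag{16}$$

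Let $P^0$ be the law under which $Y$ is a Wiener process independent of $\alpha_0$. The density $\mathcal D_n$ of the true law with respect to $P^0$, up to time $n$, satisfies

$$\log\mathcal D_n=\int_0^nf\cdot dB+\tfrac12\int_0^n\|f\|^2du\le Cn+o(n)\tag{17}$$

almost surely, because $\|f\|\le b$. The set $A_n$ is determined by $Y$ on $[0,n]$, so $1_{A_n}(\alpha_0)/\mu(A_n)$ has $P^0$-expectation at most $1$. Thus $1_{A_n}(\alpha_0)/(\mu(A_n)\mathcal D_n)$ has true expectation at most $1$. By the Borel–Cantelli lemma it is eventually at most $n^2$. This proves (16).

Now take $\mu$ to be a standard Gaussian measure. Suppose that $\alpha_0$ is regular and that $R(t)\le e^{-ct}$ eventually, for a rational $c>c^*$. Then $H(c)>C$. Take $\varepsilon=1$ and $i_0$ large. We bound the volume of $A_n$ by a cone argument of the kind used by Mañé [15].

For $x\in A_n$ and $i_0\le i\le n$, the point $v_i=Q(i)^{-1}(\Phi_i(x)-\alpha(i))$ lies in a ball $\mathcal B_i$ about $0$ of radius $e^{-ci+o(i)}$. Moreover $v_{i+1}=F_i(v_i)$, where
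$$\|DF_i-e^\Gamma\|\le e^{-ci+o(i)}\quad\text{on }\mathcal B_i.$$
Write $v=(v',v'')$, where $v'$ consists of the coordinates with $\lambda_k>-c$. These exponents strictly exceed all the others. For large $i_0$, therefore, each $F_i$ with $i\ge i_0$ preserves the cone $\{\|v''\|\le\|v'\|,\ v'\ne0\}$, both for tangent vectors and for differences of points of $\mathcal B_i$.

On each slice of $A_n$ on which $v''_{i_0}$ is constant, the map $v'_{i_0}\mapsto v'_n$ is consequently injective. The images of the tangent plane of the slice are graphs of slope at most $1$ over the $v'$-space. Hence step $i$ multiplies the Jacobian of this map by
$$\exp\Big(\sum_{\lambda_k>-c}\lambda_k\Big)\,\big(1+O(e^{-ci+o(i)})\big).$$
The image lies in a ball of radius $e^{-cn+o(n)}$. Change of variables and Fubini's theorem give $\mu(A_n)\le e^{-H(c)n+o(n)}$.

By (16) the supposed event has probability zero. Since $\mu$ is equivalent to Lebesgue measure, the theorem follows. ∎

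### (d) Proof of Theorem 4

*Part (ii).* We use two standard results. By the variational principle [23], $h$ is the supremum of the entropies $h_\mu$ of the ergodic invariant measures of $\Phi_1$ on $K$. By the Brin–Katok theorem [3], for such a measure and $\mu$-almost every $y$,

$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}-\frac1n\log\mu\{x:\|\Phi_i(x)-\Phi_i(y)\|\le\varepsilon,\ 0\le i<n\}=h_\mu.$$

The orbits of two points of $A_n$ stay within $2\varepsilon$ of each other for $i_0\le i\le(1+c/\Lambda)n$. By (16) and the invariance of $\mu$, the event $e^{ct}R(t)\to0$ thus has probability zero whenever $(1+c/\Lambda)h_\mu>C$. Such a $\mu$ exists if $h\ge C$ and $c>0$, and also if $h>C$ and $c=0$. This proves (ii).

*Part (i).* We use Lemmas 1 and 2 of the Appendix. Lemma 1 is applied to a compactly supported $C^\infty$ map equal to $\Phi_1$ on $K$. A set is *$(L,\delta)$-spanning* if every orbit in $K$ stays within $\delta$ of the orbit of one of its points for $L$ integer steps. For fixed $\delta$, there are such subsets of $K$ of size at most $e^{hL+o(L)}$. Write $\mathcal I=[0,1]^N$.

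*Step 1: acquisition.* Fix $\eta>0$ with $h+2N\eta<C$. Apply Lemma 1 with $A=\eta$ and $\xi=N\eta$, obtaining a radius $\delta'$. At block $p$ put $q=2p$ and $L=3t_p$, and issue the following lottery.

Choose a point of a smallest $(L,\delta')$-spanning set, a chart $P$ for its orbit, and a point $\theta$ of a smallest $e^{-\eta L}$-net of $\mathcal I$. Forecast $(P_{t_j-t_p}(\theta),e^{-j}r)$ for $p\le j<q$, where $r=e^{-\lceil2\eta t_p\rceil}$.

Some outcome has all its errors at most $2e^{-3\eta t_p}$, and so is accurate for large $p$. Hence $\log(1/\pi)\le(h+2N\eta)L+o(L)$. This violates (13), so $r$ is attained in some block in $[p,2p)$. Therefore

$$\text{there are arbitrarily late blocks }i\text{ attaining a radius at most }e^{-\eta t_i/2}.\tag{18}$$

*Step 2: constants and reduction.* Put $\Delta=C-h$. Choose $\gamma\in(0,\frac14]$ and $\omega\in(0,\frac12]$ such that

$$\eta/4-2\gamma\Lambda\ge\gamma,\qquad \omega\big(C+N(\Lambda+2)\big)\le\Delta/2,\tag{19}$$

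and put $c'=\gamma\omega^N$. From now on, "covered" means $c'$-covered. Apply Lemma 1 with $A=3(\Lambda+2)$ and $\xi=\Delta c'/4$, obtaining $\delta$ and $\nu$.

For a target block $n$ and $0\le k\le N+1$, put

$$T=t_n,\qquad s_k=\gamma\omega^kT,\qquad \varepsilon_k=e^{-(\Lambda+2)s_k},\qquad n_k=\big\lceil\sqrt{T-s_k}\,\big\rceil.$$

For $0\le k\le N$, *stage $k$* consists of the blocks $n_k\le j<n_{k+1}$. Its duration is $s_k-s_{k+1}+O(n)$. We shall prove that, for all large $n$,

$$\text{if all blocks }n_0\le j<n\text{ are covered, then block }n\text{ is covered.}\tag{20}$$

This suffices. Take a late block $i$ as in (18). By (19), every block $n\ge i+2$ with $t_i\ge(1-2\gamma)t_n$ is covered. For every later $n$ we have $n_0\ge i+2$, so (20) and induction show that all later blocks are covered. Proposition 1(ii) then gives (i) with $c=c'/2$.

*Step 3: the lotteries.* For each stage $k$, fix a smallest $\delta/4$-spanning set $E_k$ for its duration, and order it. Let $\zeta_k^*$ be the first point of $E_k$ whose orbit, started at time $t_{n_k}$, stays within $\delta/2$ of $X$ at the integer times of the stage, if there is one. It is known at the end of the stage.

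An *itinerary* $(\zeta_0,\dots,\zeta_N)\in E_0\times\dots\times E_N$ gives a sequence of points at the integer times of all the stages. For large $n$ its length lies between $\gamma T/3$ and $T$. Lemma 1 supplies for it at most $e^{\xi T}$ charts, with error at most $\varepsilon_0$. We now write $P_j$ for the component of a chart at time $t_j$.

Given a chart and pairs $(z_j,r_j)$, put

$$W_k=\{\theta\in\mathcal I:\|P_j(\theta)-z_j\|\le2e^{\kappa j}r_j\text{ for }n_0\le j<n_k\}.\tag{21}$$

Let $M(W,\varepsilon)$ be the number of closed cubes of the $\varepsilon$-grid that meet $W$.

For each $n$ and $0\le k\le N$, issue the following lottery at block $n_k$.

1. Keep $\zeta_0^*,\dots,\zeta_{k-1}^*$, choose the rest of the itinerary, and choose a chart for it.
2. Choose $(z_j,r_j)\in\mathcal L_j$ for $n_0\le j<n_k$, and an admissible $r_j$ for each block of stage $k$.
3. Choose a cube of the $\varepsilon_k$-grid that meets $W_k$. Let $\theta$ be a fixed point of $\mathcal I$ in that cube.
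4. Let $\mathcal E$ be the linear span of the sequences $(P_j(\theta'))_{n_k\le j<n_{k+1}}$, $\theta'\in\mathcal I$, with the norm $\max_j\|v_j\|/r_j$. Choose $v$ from a smallest $\frac12e^{-(\kappa+1)n}$-net of the ball of radius $5e^{\kappa n}$ about $0$ in $\mathcal E$.
5. Forecast $(P_j(\theta)+v_j,\ e^{-j}r_j)$ for the blocks of stage $k$.

The dimension of $\mathcal E$ is at most the number of monomials of degree less than $\nu$ in $N$ variables. The net in item 4 therefore has $e^{O(n)}=e^{o(T)}$ points. Only $O(p)$ pairs $(n,k)$ have $n_k=p$, and each lottery has $\exp O(p^2)$ outcomes.

*Step 4: each stage shrinks $W_k$.* Suppose that $n$ is large and that (20) fails. By Proposition 1(ii), $R\le\min(1,\delta/4)$ during all the stages. So every $\zeta_k^*$ exists, and the true orbit is within $\delta$ of the itinerary $\zeta^*$. Fix a chart $P$ for $\zeta^*$ and a point $\theta^*$ such that $\|P_j(\theta^*)-\alpha(t_j)\|\le\varepsilon_0$ throughout.

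Let $r_j$ be the least radius attained in block $j$, and let $z_j$ be given by (7). Since block $n$ is not covered and $c'T\le s_k$,

$$r_j>e^{-(\Lambda+1)s_k}=e^{s_k}\varepsilon_k\qquad\text{in stage }k.\tag{22}$$

In particular $r_j/e$ is admissible and not attained, and $e^{-j}r_j$ is admissible. Define the sets (21) with these data. They decrease with $k$, and all contain $\theta^*$.

Items 1 and 2 of the lottery for stage $k$ select these data with probability at least $\exp(-hs_k-\xi T-o(T))$, since item 2 has only $e^{O(n\log n)}$ outcomes. Item 3 then selects a cube meeting $W_{k+1}$ with probability $M(W_{k+1},\varepsilon_k)/M(W_k,\varepsilon_k)$. For such a cube and every block $j$ of stage $k$,

$$\|P_j(\theta^*)-P_j(\theta)\|\le4e^{\kappa j}r_j+\sqrt N\,\varepsilon_k\le5e^{\kappa n}r_j.$$

Thus some $v$ in item 4 makes the forecast error at most $\frac12e^{-(\kappa+1)n}r_j+\varepsilon_0$. By (22) this forecast is accurate. Since $je^{-j}r_j\le r_j/e$, inequality (13) applies and gives

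$$C(s_k-s_{k+1})\le hs_k+\xi T+\log\frac{M(W_k,\varepsilon_k)}{M(W_{k+1},\varepsilon_k)}+o(T).$$

Using (19) and $\xi T\le\Delta s_k/4$, we obtain

$$M(W_{k+1},\varepsilon_k)\le M(W_k,\varepsilon_k)\ \varepsilon_{k+1}^N\ e^{-\Delta s_k/4+o(T)}.\tag{23}$$

*Step 5: descent of dimension.* We claim that

$$M(W_k,\varepsilon_k)\le\varepsilon_k^{-(N-k)}e^{o(T)},\qquad0\le k\le N.\tag{24}$$

This is clear for $k=0$. If it holds for some $k<N$, then (23) gives
$$M(W_{k+1},\varepsilon_k)\,(\varepsilon_k/\varepsilon_{k+1})^{N-k}\le e^{-\Delta s_k/4+o(T)}<2^{-N}.$$
The set $W_{k+1}$ is defined by polynomial inequalities of total degree $O(n)$. Lemma 2, with $i=N-k$, now gives (24) for $k+1$.

Finally, (23) and (24) with $k=N$ give $M(W_{N+1},\varepsilon_N)<1$. This is impossible, because $\theta^*\in W_{N+1}$. Hence (20) holds. ∎

### (e) Proof of Proposition 1

*The gain of an accurate pair.* Consider an index $l$ whose pair $(a,\rho)$ is accurate in block $j$, and omit the index. Put
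$$v(u)=\frac{\alpha(u)-\Phi_{u-t_j}(a)}{2e^{-j}\rho}.$$
By (8), $\|v\|\le\frac12$ and $\|\dot v\|\le\Lambda/2$. Also
$$x-\alpha=2e^{-j}\rho\,(y/\langle y\rangle-v),\qquad \|x-\alpha\|\le3e^{-j}\rho.$$

The function $\Psi=\langle y\rangle-v\cdot y$ is non-negative and starts at $1$. Its Hessian in $y$ is at most the identity, and
$$-\Lambda y\cdot(y/\langle y\rangle-v)-\dot v\cdot y\le-\Lambda(\|y\|-1)+\Lambda\|y\|=\Lambda.$$
Itô's formula and (9) therefore give
$$d\Psi\le-\frac\rho d\,\Big(\frac y{\langle y\rangle}-v\Big)\cdot dY+(\Lambda+N/2)\,du.$$
Hence, for large $j$ and at every time in the block,

$$\int b\,\frac{x-\alpha}{d}\cdot dY\le2be^{-j}\big(1+3j(\Lambda+N/2)\big)\le1.\tag{25}$$

No bound on $f$ has been used here.

Put
$$\tilde g=b\,\frac{X-\alpha}{d},\qquad \bar g=b\,\frac{X-\alpha}{(R^2+\rho^2)^{1/2}}.$$
Both $\|g-\tilde g\|$ and $\|\tilde g-\bar g\|$ are at most $3be^{-j}$. In block $j$ we have $e^{-u^2}\le e^{-j}\rho$, so (2) gives $\tilde g\cdot f\ge b\|\tilde g\|-b^2e^{-j}$. As $\|\bar g\|\le b$,

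$$\tilde g\cdot f-\tfrac12\|g\|^2\ge\tfrac12\|\bar g\|^2-O(e^{-j})\ge C(1-j^{-2})\,1_{\{R\ge j\rho\}}-O(e^{-j}).\tag{26}$$

Split the noise term $\int\tilde g\cdot G\,dB$ into $\int\bar g\cdot G\,dB$ and $\int(\tilde g-\bar g)\cdot G\,dB$, and apply the exponential martingale inequality conditionally on the past at time $t_j$.

* The first integral depends on the pair only through $\rho$, which has $j^3+1$ possible values. For each, the probability that the integral reaches $-j^{2/3}$ is at most $\exp(-j^{1/3}/6b^2)$.
* For each accurate pair, the second integral reaches $-1$ with probability at most $\exp(-e^{2j}/54b^2j)$. The pool has at most $\exp(j^4)$ members.

The same estimates apply to each rung on which the anchor is accurate, from the stopping time at which that rung is entered. The resulting probabilities are summable in $j$. By the Borel–Cantelli lemma, (25) and (26), with probability one the following two statements hold for all large $j$:

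$$S_l(t_{j+1})\ge C\,|\{u\in J_j:R(u)\ge j\rho^l\}|-2j^{2/3}\quad\text{for every accurate pair with }l\ge1;\tag{27}$$

$$S_0>-2j^{2/3}\quad\text{at all times on every accurate rung.}\tag{28}$$

*Part (i).* Since $\|G\|\le1$, Itô's formula gives
$$d\log Z\le\Big(\sum_{l\ge1}\bar w_lg_l\Big)\cdot dY.$$
By (10) the right side equals $-2g_0\cdot dY$ while the anchor is present, and $0$ afterwards. On every rung, accurate or not, $\int g_0\cdot dY\ge S_0\ge-2j^{2/3}$. Hence $\log Z\le4j^{2/3}(1+\log^2j)$ at the end of the block.

On entering the pool at block $p$, a forecast receives at least $1/2p^2$ times its lottery probability. Its weight is halved at the start of each later block. For large $j$, the logarithms of these losses, the bound on $\log Z$ and the error in (27) total at most $j^{3/4}$ per block.

At the end of block $q-1$, the accurate forecasts with radii $\rho_j$ therefore have total weight at least
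$$\pi\exp\sum_{j=p}^{q-1}\Big(C\,|\{u\in J_j:R(u)\ge j\rho_j\}|-j^{3/4}\Big).$$
This weight is at most $1$, which is (12).

*Part (ii).* Let block $j$ be $c'$-covered, with $j$ large. Let $\rho$ be the least radius admissible in block $j-1$ that is at least $e^{2\kappa j-c't_j}$. By (7) and (11), the basic lottery at block $j-1$ gives probability at least $j^{-O(1)}$ to an accurate forecast with radius $\rho$.

By (12), $R<j\rho$ on all of $J_{j-1}$ except a set of measure $O(j^{3/4})$, and so on more than half of that block. By the definition of the anchor through the median,
$$\|a^0-\alpha(t_j)\|\le e^{-c't_j+O(j)}.$$

Fix $c<c_1<c_2<c'$. Adjacent rungs have ratio $e^{o(t_j)}$, and the lowest rung is superexponentially small in $t_j$. So some rung has a radius $\rho^*$ between $e^{-c_2t_j}$ and $e^{-c_1t_j}$. The anchor is accurate on that rung. By (28) it is present throughout $J_j$, with $\rho^0\le\rho^*$.

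Equation (10) gives $\|g_0\|\le b/2$, and hence $\|X-x_0\|\le\rho^0$. Thus on $J_j$,
$$R(u)\le2\rho^*+e^{3\Lambda j}\|a^0-\alpha(t_j)\|\le e^{-cu}.\qquad∎$$

## 4. Concluding remarks

1. A condition of relay type cannot be replaced by uniform continuity at the root when the entropy is positive. Let $G=\sigma I$, and let $f$ be bounded, jointly Borel in $(\alpha_0,t,x)$, and satisfy $\|f(t,x)\|\le\psi(\|x-\alpha(t)\|)$ with $\psi(r)\to0$ as $r\to0$ and $\psi(0)=0$. On the event $R\to0$, the left side of (17) is then $o(n)$. The proof of Theorem 4(ii) shows that this event has probability zero for almost every orbit of any compactly supported ergodic measure of positive entropy.

2. Theorem 2 needs no condition on the topological entropy. A regular orbit with $\sum\lambda_i^+<C$ is found even when other orbits of the same flow cannot be followed.

3. We have not determined the best common exponent in Theorem 4(i). Infinite smoothness enters its proof only through Lemma 1.

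4. The procedures keep exponentially many candidates and are not meant as practical algorithms. They use the values of $V$, $b$ and $\sigma$, and the motion (1) is free of noise.

## Appendix

Two geometric lemmata were used in the proof of Theorem 4. Write $\|g\|_\nu$ for the largest supremum norm of the derivatives of $g$ of orders $1,\dots,\nu$. We rely on the following form of the Yomdin–Gromov lemma ([7, 24]; see [2] for a full proof of its algebraic part).

*There is a constant $c(N,\nu)$ with the following property. If $g:\mathcal I\to R^N$ is $C^\nu$ and $\|D^\nu g\|\le1$, then the preimage under $g$ of any ball of radius $1$ is covered by the images of at most $c(N,\nu)$ maps $\varphi:\mathcal I\to\mathcal I$ of class $C^\nu$ with $\|\varphi\|_\nu\le1$ and $\|g\circ\varphi\|_\nu\le1$.*

The first lemma is Yomdin's iteration of this statement, followed by Taylor approximation.

**Lemma 1:** Let $F:R^N\to R^N$ be $C^\infty$ with bounded derivatives of every positive order, and let $A,\xi>0$. There are $\delta>0$ and an integer $\nu$ such that the following holds for all large $L$ and all points $z_0,\dots,z_L$.

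There is a family of at most $e^{\xi L}$ *charts* $P=(P_0,\dots,P_L)$, each $P_t:\mathcal I\to R^N$ being a $1$-Lipschitz polynomial map of degree less than $\nu$. Whenever $\|F^t(x)-z_t\|\le\delta$ for $0\le t\le L$, some chart and some $\theta\in\mathcal I$ satisfy
$$\|F^t(x)-P_t(\theta)\|\le e^{-AL},\qquad 0\le t\le L.$$

*Proof:* Let $\|DF\|\le e^\lambda$ with $\lambda\ge0$. Choose $\nu\ge2$ with $N(\lambda+A+1)/\nu<\xi/2$. Below, $c$ denotes constants depending only on $N$ and $\nu$. For an integer $m$ to be fixed, take $\delta$ so small that $\tilde F(x)=\delta^{-1}F^m(\delta x)$ has derivatives of orders $2,\dots,\nu$ bounded by $1$.

We claim that, for $i\le L/m$, the set
$$\{x/\delta:\ \|F^{ms}(x)-z_{ms}\|\le\delta\text{ for }0\le s\le i\}$$
is covered by the images of at most $2^N(ce^{\lambda mN/\nu})^i$ maps $\psi$ on $\mathcal I$ such that $\|\tilde F^s\circ\psi\|_\nu\le1$ for all $s\le i$.

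For $i=0$, use translations. Given a map $\psi$ at step $i$, the chain rule gives $\|D^\nu(\tilde F^{i+1}\circ\psi)\|\le ce^{\lambda m}$. Dividing $\mathcal I$ into at most $ce^{\lambda mN/\nu}$ equal cubes and rescaling reduces this bound to $1$. On each cube apply the Yomdin–Gromov lemma, with the unit ball about $z_{m(i+1)}/\delta$. The earlier iterates then have norms at most $c$, and a further division into at most $c$ cubes restores the bound $1$ for all of them. This proves the claim.

Fix $m$ with $(\log c)/m<\xi/4$, and take $i=\lfloor L/m\rfloor$. The maps $F^t\circ(\delta\psi)$, $t\le L$, have $\|\cdot\|_\nu$ bounded independently of $L$. Divide $\mathcal I$ into cubes of side $1/\lceil e^{(A+1)L/\nu}\rceil$, rescale, and replace each map by its Taylor polynomial of degree $\nu-1$. The errors are $O(e^{-(A+1)L})$, the Lipschitz constants tend to zero, and the number of charts is $O(e^{3\xi L/4})$. ∎

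The second lemma says that a set of low degree which is noticeably less than $i$-dimensional at a fine scale is at most $(i-1)$-dimensional at a coarse one. It is in the spirit of Vitushkin's variations [25], and we give a direct proof. We use Milnor's theorem [17]: a subset of $R^m$ defined by non-strict polynomial inequalities whose degrees sum to $d$ has at most $\frac12(2+d)(1+d)^{m-1}$ connected components.

**Lemma 2:** Let $W\subset\mathcal I$ be defined in $R^N$ by non-strict polynomial inequalities whose degrees sum to $d$. Let $1\le i\le N$ and $0<\varepsilon<\varepsilon'\le1$. If $M(W,\varepsilon)(\varepsilon/\varepsilon')^i<2^{-N}$, then
$$M(W,\varepsilon')\le c_N(2+d)^N(\varepsilon')^{-(i-1)},$$
where $c_N$ depends only on $N$.

*Proof:* Translate the $\varepsilon'$-grid by a uniformly distributed vector. A given $\varepsilon$-cube meets a grid plane of codimension $i$ with probability at most $2^N(\varepsilon/\varepsilon')^i$. By the hypothesis there is a translate for which $W$ meets no such plane. Fix this translate.

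In each of its closed cubes that meets $W$, select a face of least dimension meeting $W$, the cube itself being counted as a face. This face has codimension at most $i-1$, and $W$ misses its relative boundary. Its relative interior therefore contains a whole component of the intersection of $W$ with the plane of the face. Distinct faces in one plane contain distinct components.

At most $2^N(2/\varepsilon')^{i-1}$ grid planes of codimension at most $i-1$ meet $\mathcal I$. By Milnor's theorem each carries at most $(2+d)^N$ components. Each face belongs to at most $2^N$ cubes, and each translated cube meets at most $3^N$ cubes of the original grid. Multiplying these bounds proves the lemma. ∎
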